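# Tight Regret Bounds against Moving-Average Budget Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman, Liu, Mao, Schneider and Xue (2025) showed that a budgeted learner can compete with strategies that are paced over windows of length $w$, at a cost of $O(\sqrt{wT})$ in regret. They proved this optimal for disjoint windows. We determine how far it can be improved for sliding windows, with arbitrary weights $\omega$ inside the window and with benchmark strategies that may change their action in every round.

For every $\omega$, we prove a lower bound in terms of the Fourier transform of $\omega$ and match it up to logarithmic factors. For the triangular window, the optimal regret is $\Theta\big((w\log\min\{w,T/w\})^{2/3}\,T^{1/3}\big)$. For the usual flat window, it lies between $\Omega(w\log w)$ and $O(w\log^2w)$ for all $T\ge w^2$. For a bell-shaped window, $\sqrt{wT}$ is optimal up to one logarithm. These bounds concern a learner who sees each round before acting. Bandit feedback adds at most the usual cost of learning from experts.

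## 1 Introduction

In the Bandits with Knapsacks (BwK) problem, a learner collects rewards for $T$ rounds and pays for her actions out of a budget $B$. Against an adversary, she cannot tell whether money is worth more now or later. This "spend or save" dilemma forces linear regret against the classical benchmark (Immorlica et al., 2022).

Braverman et al. (2025) avoid the dilemma by requiring the benchmark to spend at a roughly even pace, as measured by the Earth Mover's Distance (EMD). They apply this to disjoint windows and to sliding windows. In both cases the budget contributes $O(\sqrt{wT})$ to the regret.

Their matching lower bound covers only disjoint windows. Its benchmark spends in the better half of each window, so it sometimes spends at the end of one window and again at the start of the next. A sliding window forbids this. We ask how much regret remains unavoidable.

### 1.1 Benchmark and Results

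A *window* is a probability vector $\omega=(\omega_0,\dots,\omega_{w-1})$. Our benchmark is the best budget-feasible strategy whose $\omega$-weighted moving average of spending never exceeds $B/T$. Let $W$ be the optimal regret against it when the learner sees each round before acting and can buy fractionally. In this model, all regret is caused by the budget.

Write $\hat\omega(\theta)=\sum_j\omega_je^{-\mathrm ij\theta}$, and define
$$
I(\varepsilon)=\int_0^\pi\frac{\min\{w,1/\theta\}^2}{|\hat\omega(\theta)|+\varepsilon}\,d\theta,
\qquad
S=\inf_{0<\varepsilon\le1}\{\varepsilon T+I(\varepsilon)\}.
$$
Always $w/2\le S\le3\sqrt{wT}$. Our upper bounds hold for every budget, and our lower bounds use $B=T/2$.

**Theorem 2 (restated, informal).** For every window, $W=\tilde\Theta(S)$.

The lower bound comes from frequencies that the window barely sees. A strategy may oscillate its spending at frequency $\theta$ if it underspends by about $|\hat\omega(\theta)|$ per round. This moves about $1/\theta$ units of budget back and forth. When rewards follow a random walk, the benchmark can choose the phases of such oscillations in hindsight, while the learner gains nothing from timing.

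We obtain sharper bounds for repeated averages. Let $\Lambda=\log\min\{w,T/w\}$.

**Theorems 3 and 4 (restated, informal).**

| Window | Optimal regret $W$ |
|---|---|
| flat | between $\Omega(w\Lambda)$ and $O(w\log^2w)$ |
| triangular | $\Theta\big((w\Lambda)^{2/3}T^{1/3}\big)$ |
| $d$-fold average, $d$ even and fixed | $\Theta\big((w\Lambda)^{d/(2d-1)}T^{(d-1)/(2d-1)}\big)$ |
| bell-shaped ($d\approx\log_2T$) | $\tilde\Theta(\sqrt{wT})$ |

The EMD analysis gives $O(\sqrt{wT})$ in every row. For the flat window, the true regret is bounded independently of $T$, but it is not $O(w)$. We leave open the remaining logarithm in that row. Our algorithm shows that the lower bounds are tight, and we do not claim that it is efficient.

## 2 Related Work

### 2.1 Bandits with Knapsacks

BwK is due to Badanidiyuru et al. (2018). Balseiro and Gur (2019) and Immorlica et al. (2022) proved linear lower bounds for adversarial inputs. Stradi et al. (2025) obtain sublinear regret against strategies that follow a given spending plan.

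The closest works are Braverman et al. (2025) and its sequel, Braverman et al. (2026). The sequel considers a finite class $F$ of experts whose cumulative spending stays within $D$ of a schedule. It proves regret $O(D\sqrt{\log|F|})$ for fractional allocation and $O((D+\sqrt T)\sqrt{\log|F|})$ with full feedback. These bounds are optimal for the worst class with these parameters.

Our benchmark contains all strategies that obey the window, and $W$ does not depend on their number. Flat and triangular windows have radii of the same order in both papers' distances, so neither distance predicts the gap between them.

### 2.2 Online Optimization with Window Constraints

Liakopoulos et al. (2019) introduced the flat sliding-window benchmark, for a fixed comparator. Hosseini et al. (2026) study linear bandits in which windows constrain the learner's own actions. We know of no earlier regret bound that depends on the shape of the window.

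### 2.3 Techniques

We take random-walk rewards and the primal–dual accounting from Braverman et al. (2025). Turning a martingale inequality into a strategy by concave envelopes is a known method (Beiglböck and Nutz, 2014; see also Rakhlin and Sridharan, 2017). Our general upper bound uses Maurey's sampling argument (see Carl, 1985).

The logarithm in Theorem 3 is the one in the matching theorem of Ajtai, Komlós and Tusnády (1984). Kanoria (2021) used that theorem, with time as a second dimension, for dynamic matching on a line. His bounds have the same $\log$ versus $\log^2$ gap as ours for the flat window, and his upper bound also uses a dyadic hierarchy.

## 3 Bandits with Knapsacks and Weighted Windows

### 3.1 Problem Formulation and Assumptions

There is a finite action set $A$, which contains a null action with zero reward and cost. An adversary fixes rewards and costs with $0\le r_t(a)\le c_t(a)\le1$. The assumption $r_t\le\alpha c_t$ of Braverman et al. reduces to this one after dividing rewards by $\alpha$. We extend $r_t$ and $c_t$ linearly to $\Delta(A)$. The learner may spend at most $B=\rho T$, where $\rho\in[0,1]$.

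We use two feedback models.

- In the *allocation model*, she sees $r_t$ and $c_t$, chooses $x_t\in\Delta(A)$, earns $r_t(x_t)$ and pays $c_t(x_t)$.
- In the *bandit model*, she chooses an action first and then sees only its reward and cost.

Throughout, $2\le w\le T/4$. Finite sequences are extended by zero, $*$ denotes convolution on $\mathbb Z$, and $\Delta f_t=f_t-f_{t-1}$. We write $X\lesssim Y$ for $X=O(Y)$.

### 3.2 The Window Benchmark and Regret Definition

The permitted spending patterns are
$$
\mathcal C=\Big\{c\in[0,1]^T:\ \sum_tc_t\le B,\quad(\omega*c)_t\le\rho\ \text{ for }w\le t\le T\Big\}.
$$
For $F\subseteq\Delta(A)^T$, let $\mathrm{Opt}_{\omega,F}$ be the largest reward of a strategy $x\in F$ with $(c_t(x_t))_t\in\mathcal C$, or $0$ if there is none. We write $\mathrm{Opt}_\omega$ when $F=\Delta(A)^T$. Regret is the benchmark minus the learner's reward. If $\omega$ is flat, $w$ divides $T$ and $F$ consists of the fixed distributions, this is the sliding-window benchmark of Braverman et al. (2025).

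Every $c\in\mathcal C$ is within EMD $2wT$ of a pattern that spends at most $\rho$ per round. To see this, note that the prefix sums of $c-\min\{\rho,\omega*c\}$ lie in $[0,2w]$. Adding the missing mass wherever there is room keeps them in $[-2w,2w]$. So their $O(\sqrt{wT})$ bound applies to every window.

For $\lambda\in[0,1]^T$, define
$$
\Phi(\lambda)=\max_{c\in\mathcal C}\sum_t\lambda_t(c_t-\rho),
\qquad
W=\sup_M\mathbb E\,\Phi(M).
$$
The supremum is over $[0,1]$-valued martingales $M_1,\dots,M_T$ on finite probability spaces. The constant pattern $\rho$ shows that $\Phi\ge0$. Theorem 1 will show that this $W$ is exactly the optimal regret.

### 3.3 Benchmark and the Spend or Save Dilemma

Every window leaves room for one dilemma of size $w$.

**Lemma 1.** If $B=T/2$, then $W\ge w/96$.

*Proof.* Let $\tau=\lfloor w/2\rfloor\ge w/3$. The constraints see the first $\tau$ rounds only through the weights $\omega_j$ with $j\ge w-\tau$. They see the last $\tau$ rounds only through those with $j<\tau$. One of these two disjoint groups has total weight at most $1/2$.

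In the first case, $\mathcal C$ contains the pattern that spends $1$ for $\tau$ rounds and then stops. Let $M$ equal $1/2$ for $\tau$ rounds and then jump to $0$ or $1$. With probability $1/2$ it jumps to $0$, and then $\Phi(M)\ge\tau/4$.

In the second case, $\mathcal C$ contains the pattern that spends $1$ in the last $\tau$ rounds, $0$ in the preceding $w$ rounds, and $1/2$ before that. Let $M$ equal $1/4$ through round $T-\tau$ and then jump to $0$ or $1$. With probability $1/4$ it jumps to $1$, and then $\Phi(M)\ge\tau/2-w/8\ge w/24$. ∎

## 4 Algorithm `LagrangianCav`

Fix $\beta\ge0$. For prices $\lambda_t\in[0,1]$, set
$$
V_{T+1}(\lambda_1,\dots,\lambda_{T+1})=\Phi(\lambda_1,\dots,\lambda_T)+\beta\sum_{t=1}^T(\lambda_{t+1}-\lambda_t)^2.
$$
Let $V_t(\lambda_1,\dots,\lambda_t)$ be the concave envelope of $\mu\mapsto V_{t+1}(\lambda_1,\dots,\lambda_t,\mu)$ on $[0,1]$, evaluated at $\mu=\lambda_t$.

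Taking envelopes on an interval preserves continuity and does not increase uniform distances, so each $V_t$ is continuous. Each value of an envelope is attained by a two-point distribution with mean $\lambda_t$. Chaining these distributions gives a martingale in $[0,1]$, whose expected quadratic variation is at most $1/4$. Hence $V_1\le W+\beta/4$.

In round $t$, call $\lambda$ *stable for $Q$* if it lies in the convex hull of the maximizers of
$$
\mu\mapsto V_{t+1}(\lambda_1,\dots,\lambda_{t-1},\lambda,\mu)+\mu Q .
$$
Let $z_t$ be the algorithm's spending in round $t$, and let $Q_t=\sum_{s\le t}(z_s-\rho)$.

> **Algorithm 1: `LagrangianCav`.**
>
> *Allocation model* ($\beta=0$). Choose $(\lambda_t,x_t)$ so that $x_t$ maximizes $r_t-\lambda_tc_t$ and $\lambda_t$ is stable for $Q_{t-1}+c_t(x_t)-\rho$. When the budget would be exceeded, scale down the purchase to exhaust it, and stop.
>
> *Bandit model* ($\beta=\sqrt T$). Choose $\lambda_t$ stable for $Q_{t-1}$. Play the action of EXP4 over $F$, and feed it the reward $r_t-\lambda_tc_t$ of that action. Stop when less than one unit of budget remains.

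Both choices exist by Kakutani's theorem, because the relevant correspondences have closed graphs and nonempty convex values.

**Theorem 1.** In the allocation model, the minimax regret against $\mathrm{Opt}_\omega$ equals $W$. The lower bound holds for randomized learners and uses a single non-null action. In the bandit model, for $2\le|F|<\infty$, `LagrangianCav` has expected regret at most $W+O(\sqrt{T|A|\log|F|})$ against $\mathrm{Opt}_{\omega,F}$.

*Proof.* For the lower bound, let the non-null action have cost $1$ and reward $M_t$. Any learner earns
$$
\mathbb E\sum_tM_tz_t=\mathbb E\Big[M_T\sum_tz_t\Big]\le\rho\,\mathbb E\sum_tM_t,
$$
while $\mathrm{Opt}_\omega=\Phi(M)+\rho\sum_tM_t$.

For the upper bounds, consider the run that never stops, and put $\lambda_{T+1}=\mathbf 1[Q_T>0]$. If $\lambda_t$ is stable for $Q$, it is an average of maximizers, so $V_t+\lambda_tQ\ge V_{t+1}+\lambda_{t+1}Q$. In the allocation model $Q=Q_t$, and summation by parts gives
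$$
\Phi(\lambda)-\sum_t\lambda_t(z_t-\rho)+Q_T^+\le W.\tag{1}
$$
In the bandit model $Q=Q_{t-1}$. Each round then has the extra term
$$
(\lambda_{t+1}-\lambda_t)(z_t-\rho)\le\beta(\lambda_{t+1}-\lambda_t)^2+\frac1{4\beta}.
$$
The squares cancel against $V_{T+1}$, so (1) holds with $W+\sqrt T/2$ on the right.

Let $x^*$ be the benchmark strategy. Let $P$ be the run's regret to $x^*$ in the rewards $r_t-\lambda_tc_t$. Then $x^*$ earns more than the run by
$$
P+\sum_t\lambda_t(c_t(x_t^*)-z_t)\le P+\Phi(\lambda)-\sum_t\lambda_t(z_t-\rho).
$$
Since $r_t\le c_t$, stopping loses at most $Q_T^+$ in the allocation model and $Q_T^++1$ in the bandit model.

In the allocation model, $P\le0$. In the bandit model, $\mathbb EP=O(\sqrt{T|A|\log|F|})$. This is the guarantee of EXP4 against a fixed expert, for bounded rewards that may depend on past play (Auer et al., 2002). Now apply (1). ∎

## 5 A Lower Bound for Every Window

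**Theorem 2.** For every window and every budget,
$$
W\lesssim S\,\log w\,\sqrt{\log T}.
$$
If $B=T/2$, then
$$
W\gtrsim S/\log^2T.
$$

The upper bound is proved in Appendix A. For the rest of this section, $B=T/2$.

Call $f:\mathbb Z\to\mathbb R$ *$\varepsilon$-quiet* if, for $0\le t\le T$,
$$
|f_t|\le w/4,\qquad|\Delta f_t|\le1/4,\qquad|(\omega*\Delta f)_t|\le\varepsilon/4 .
$$
One can read $f_t$ as the benchmark's savings at time $t$. The last condition says that the window hardly notices their movement.

**Lemma 2.** Let $0<\varepsilon\le1$ and $1\le t_1\le\dots\le t_N\le n\le T/2$. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Suppose that, with probability at least $1/20$, some $\varepsilon$-quiet $f$ satisfies $\sum_i\sigma_if_{t_i}\ge R\sqrt N$. Then $R\lesssim W+\varepsilon n$.

*Proof.* Given a quiet $f$, define
$$
c_t=\begin{cases}1/2-\Delta f_t-\varepsilon/4,&t\le n,\\0,&n<t\le n+w,\\1/2,&t>n+w.\end{cases}
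$$
These values lie in $[0,1]$, and their sum is at most $T/2+f_0-f_n-w/2\le B$. Through round $n+w$ we have $c_t\le1/2-\Delta f_t-\varepsilon/4$, so every window ending by then is satisfied. Later windows contain only values at most $1/2$. Thus $c\in\mathcal C$.

Let $X_i=\sigma_1+\dots+\sigma_i$, stopped once its absolute value reaches $7\sqrt N$. Define the $[0,1]$-valued martingale
$$
M_t=\frac12+\frac{X_{\#\{i:\,t_i<t\}}}{16\sqrt N}.
$$
By Kolmogorov's inequality, the walk is stopped with probability at most $1/49$. So with probability at least $1/40$, it is never stopped and the required $f$ exists. On this event,
$$
\begin{aligned}
\Phi(M)&\ge-\sum_{t\le n}M_t\Delta f_t-\varepsilon n-w/2\\
&=\sum_{t\le n}(M_{t+1}-M_t)f_t+M_1f_0-M_{n+1}f_n-\varepsilon n-w/2\\
&\ge R/16-\varepsilon n-w .
\end{aligned}
$$
Since $\Phi\ge0$ everywhere, $40W\ge R/16-\varepsilon n-w$. Lemma 1 absorbs the term $w$. ∎

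*Proof of the lower bound in Theorem 2.* For $0<\varepsilon\le1$, let
$$
E=\{\theta\in[1/w,\pi]:|\hat\omega(\theta)|\le\varepsilon\},\qquad m=m(\varepsilon)=\int_E\theta^{-2}\,d\theta .
$$
We claim that for every integer $1\le n\le T/2$,
$$
\sqrt{n\,m(\varepsilon)/\log T}\ \lesssim\ W+\varepsilon n.\tag{2}
$$

Assume $m>0$. Put $\phi_t=\int_E\theta^{-2}\cos(t\theta)\,d\theta$ and $Y_t=\sum_{j=1}^n\sigma_j\phi_{t-j}$. The Fourier transform of $\phi$ is $\pi\theta^{-2}\mathbf 1_E(|\theta|)$, so Parseval's identity gives
$$
\|\phi\|_2^2\le\pi w^2m,\qquad\|\Delta\phi\|_2^2\le\pi m,\qquad\|\omega*\Delta\phi\|_2^2\le\pi\varepsilon^2m .
$$
Apply Hoeffding's inequality to the $3(T+1)$ conditions for quietness. For a large constant $C$, the sequence $f=Y/(C\sqrt{m\log T})$ is $\varepsilon$-quiet with probability at least $29/30$.

Next, the variable
$$
\sum_{j=1}^n\sigma_jY_j=\int_E\theta^{-2}\Big|\sum_{j=1}^n\sigma_je^{\mathrm ij\theta}\Big|^2d\theta
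$$
is nonnegative and has mean $nm$. The inner sum has fourth absolute moment at most $3n^2$, so the variable has second moment at most $3(nm)^2$. By the Paley–Zygmund inequality, it is at least $nm/2$ with probability at least $1/12$. Since $1/12-1/30=1/20$, Lemma 2 with $t_j=j$ proves (2).

Now let $\varepsilon_0=W/T$. We have $1/48\le W\le T/2$. For $\varepsilon_0\le\varepsilon\le1$, take $n=\lceil W/(4\varepsilon)\rceil\le T/2$ in (2). This gives
$$
m(\varepsilon)\lesssim\varepsilon W\log T.
$$
Split $[1/w,\pi]$ into the set where $|\hat\omega|\le\varepsilon_0$ and $O(\log T)$ dyadic level sets of $|\hat\omega|$. Each piece contributes $O(W\log T)$ to $I(\varepsilon_0)$. On $[0,1/w]$ we have $|\hat\omega|\ge\cos1$, so this interval contributes $O(w)=O(W)$. Therefore $S\le\varepsilon_0T+I(\varepsilon_0)\lesssim W\log^2T$. ∎

## 6 Applications

Let $b_v$ be the flat window of length $v$. Its $d$-fold convolution $b_v^{*d}$ has length $w=d(v-1)+1$, and
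$$
|\hat b_v(\theta)|=\Big|\frac{\sin(v\theta/2)}{v\sin(\theta/2)}\Big|.
$$
The case $d=2$ is the triangular window. In this section, $B=T/2$.

### 6.1 Flat, Triangular and Higher-Order Windows

In this subsection, constants may depend on $d$.

**Theorem 3.** Fix $d\ge1$ and let $\omega=b_v^{*d}$. Suppose that $\Lambda=\log\min\{v,T/v\}$ exceeds a sufficiently large constant. Then
$$
W\gtrsim(v\Lambda)^{\frac d{2d-1}}\,T^{\frac{d-1}{2d-1}}.
$$
For even $d$, this is tight up to a constant factor. For odd $d\ge3$, it is tight up to a factor $O(\log^{3/2}T)$. For $d=1$, we have $W\lesssim w\log^2w$.

To gain the factor $\Lambda$, we wind time around a cylinder of circumference $v$. Smooth functions on the cylinder then give quiet sequences.

Let $\mathcal H$ be the set of smooth real functions on $(\mathbb R/\mathbb Z)^2$ that vanish near the circle $x_2=0$ and whose partial derivatives of orders $0,\dots,d$ are bounded by $1$. Let $G=\{0,1/K,\dots,(K-1)/K\}^2$, and let $(\sigma_x)_{x\in G}$ be independent uniform signs.

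**Lemma 3.** For even $K\ge8$, the variable
$$
Z=\sup_{H\in\mathcal H}\sum_{x\in G}\sigma_x\,\partial_1^{d-1}H(x)
$$
satisfies $\mathbb EZ\gtrsim K\sqrt{\log K}$ and $\operatorname{Var}Z\le K^2$.

For $d=1$, this is a version of the Ajtai–Komlós–Tusnády lower bound. Appendix B proves it for all $d$.

*Proof of Theorem 3.* For a small constant $\delta>0$, set
$$
q=\Big\lfloor\Big(\frac T{v\Lambda}\Big)^{\frac1{2d-1}}\Big\rfloor,\qquad L=\lfloor\delta\Lambda q^{2d-2}\rfloor,\qquad n=Lqv\le\delta T .
$$
The claimed rate is of order $v\Lambda q^{d-1}$. Let $K$ be the largest even integer at most $\min\{v,q\}$. Then $\log K\gtrsim\Lambda$.

*Quiet sequences.* Given $H_0,\dots,H_{L-1}\in\mathcal H$, stack them into a smooth function on $(\mathbb R/\mathbb Z)\times\mathbb R$. That is, put $H(x_1,\ell+x_2)=H_\ell(x_1,x_2)$ for $0\le\ell<L$ and $0\le x_2<1$, and $H=0$ elsewhere. Define
$$
\psi(t)=H\Big(\frac tv,\frac t{qv}\Big),\qquad f_t=2^{-d-2}\,v^d\,\Delta^{d-1}\psi(t).
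$$
Since $|\psi^{(j)}|\le(2/v)^j$ for $j\le d$, we have $|f|\le v/8$ and $|\Delta f|\le1/4$.

Every sequence $y$ satisfies $(b_v*\Delta y)_t=(y_t-y_{t-v})/v$. So $\omega*\Delta f$ is $2^{-d-2}$ times a $d$-th difference of $\psi$ with step $v$. Such a step fixes the first coordinate of $H$ and moves the second by $1/q$. Hence $f$ is $q^{-d}$-quiet.

*Lower bound.* To each pair $(\ell,x)\in\{0,\dots,L-1\}\times G$, attach an independent sign $\sigma_{\ell,x}$ and the time
$$
t(\ell,x)=(\ell q+\lfloor qx_2\rfloor)v+\lfloor vx_1\rfloor+1\in[1,n].
$$
By the mean value theorem for differences, $\Delta^{d-1}\psi(t)=\psi^{(d-1)}(t')$ for some $t'$ within $d$ of $t$. Also, $v^{d-1}\psi^{(d-1)}=(\partial_1+\partial_2/q)^{d-1}H$. It follows that
$$
f_{t(\ell,x)}=2^{-d-2}\,v\,\big(\partial_1^{d-1}H_\ell(x)+O(1/K)\big).
$$

Choose each $H_\ell$ to attain the supremum in Lemma 3, up to an additive $1$, for its own signs. By Chebyshev's inequality, with probability at least $1/2$,
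$$
\sum_{\ell,x}\sigma_{\ell,x}f_{t(\ell,x)}\ge vLK\big(\Omega(\sqrt{\log K})-O(1)\big)\gtrsim vLK\sqrt\Lambda .
$$
Lemma 2, with $N=LK^2$ and $\varepsilon=q^{-d}$, now gives
$$
v\sqrt{L\Lambda}\lesssim W+vLq^{1-d}.
$$
The left side is of order $\sqrt\delta\,v\Lambda q^{d-1}$, and the last term is at most $\delta\,v\Lambda q^{d-1}$. A small enough $\delta$ proves the lower bound.

*Upper bounds.* Let $d\ge2$ and $\varepsilon=q^{-d}$, so that $\varepsilon T\lesssim v\Lambda q^{d-1}$. On $[0,\pi/v]$ we have $|\hat b_v|\ge2/\pi$, so this interval contributes $O(v)$ to $I(\varepsilon)$.

Elsewhere, write $\theta=(2\pi k+y)/v$ with $1\le k\le v$ and $|y|\le\pi$. Then $|\hat b_v(\theta)|\gtrsim|y|/k$, so the $k$-th arc contributes at most a constant times
$$
\frac v{k^2}\int_{-\pi}^\pi\frac{dy}{(|y|/k)^d+q^{-d}}\lesssim\frac{vq^d}{k^2}\min\Big\{1,\frac kq\Big\}.
$$
Summing over $k$ gives $S\lesssim v\Lambda q^{d-1}$.

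Proposition 1 in Appendix A now gives all three upper bounds. Part (a) covers even $d$, because then $e^{\mathrm i\theta d(v-1)/2}\hat\omega(\theta)\ge0$. Part (b) covers odd $d\ge3$, and part (c) covers $d=1$. ∎

**Remark.** The lower bound uses a family $F$ of at most $2^{LK^2}+2$ strategies on two actions. Suppose that $v\ge T^{1/2+\gamma}$ for a constant $\gamma>0$. Capping $K$ at $T^\gamma$ preserves $\log K\gtrsim\Lambda$ and gives $\sqrt{T\log|F|}\lesssim v\sqrt L$. The learning term in Theorem 1 is then dominated. So for even $d$, Theorem 3 also gives the minimax *bandit* regret against $\mathrm{Opt}_{\omega,F}$, up to constants.

### 6.2 A Sliding Window as Hard as Disjoint Windows

**Theorem 4.** Let $d=\lceil\log_2T\rceil$, $v\ge4$ and $\omega=b_v^{*d}$. Then $W\gtrsim\sqrt{wT}/\log T$, with an absolute constant.

*Proof.* For $2\pi/v\le\theta\le\pi$, we have $|\hat b_v(\theta)|\le\pi/(v\theta)\le1/2$, and so $|\hat\omega(\theta)|\le1/T$. Hence $m(1/T)\ge v/(4\pi)\gtrsim w/\log T$. Apply (2) with $\varepsilon=1/T$ and $n=\lfloor T/2\rfloor$. Lemma 1 absorbs the term $\varepsilon n\le1/2$. ∎

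## Appendix A: Proofs of the Upper Bounds

**Proposition 1.** For every budget:

- (a) If $e^{\mathrm i\ell\theta}\hat\omega(\theta)\ge0$ for some integer $\ell$ and all $\theta$, then $W\lesssim S$.
- (b) For every window, $W\lesssim S\log w\sqrt{\log T}$.
- (c) For the flat window, $W\lesssim w\log^2w$.

Let $\kappa_i=\sum_{j>i}\omega_j$ for $i\ge0$, and $\kappa_i=0$ for $i<0$. For $u\in[-1,1]^T$, write $s=\omega*u$ and $g=\kappa*u$. Then
$$
\Delta g=u-s,\qquad|g_t|\le w,\qquad|\hat\kappa(\theta)|\le\pi\min\{w,1/|\theta|\}.
$$
Define
$$
\Gamma=\sup_\zeta\ \mathbb E\max_u\Big[\sum_{t=1}^T\zeta_tg_t-\tfrac12\|s\|_1\Big],
$$
where $\zeta$ ranges over martingale difference sequences with $\mathbb E\sum_t\zeta_t^2\le3$. Since $S\ge w/2$, the next lemma reduces Proposition 1 to bounding $\Gamma$.

**Lemma 4.** $W\le4\Gamma+32w$.

*Proof.* Fix $M$, with filtration $(\mathcal F_t)$, and set $M_{T+1}=M_T$. Cut time into epochs. An epoch starting at $a$ has level $p=M_a$. It ends at the last round $b$ before $M$ first leaves $[p/2,2p]$, or at $T$. If $p=0$, the martingale stays at zero and the epoch contributes nothing.

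We first bound the sum of the levels. The Bregman divergence of $x\ln x$ is $x\ln(x/p)-x+p$, which is at least $0.15p$ for $x\notin[p/2,2p]$. By optional stopping, these divergences, taken at $x=M_{b+1}$, have expected sum at most $1/e$ over all epochs. The last epoch has level at most $1$. So the levels have expected sum at most $4$.

Now condition on $\mathcal F_a$ and put $y_t=M_t/p$. For $c\in\mathcal C$, let $u_t=(c_t-\rho)\mathbf 1[a\le t\le b]$. Let $\xi_t=(y_{t+1}-y_t)\mathbf 1[a\le t<b]$. Summation by parts gives
$$
\sum_{t=a}^by_tu_t=\sum_{t=a}^by_ts_t+y_bg_b-\sum_t\xi_tg_t\le-\tfrac12\|s\|_1+5w-\sum_t\xi_tg_t .
$$
For the inequality, note that $y_t\in[1/2,2]$ on $[a,b]$ and $|s_t|\le1$. Also, $s$ is supported on $[a,b+w-1]$ and is nonpositive on $[a+w-1,b]$.

It remains to center $\xi$. The martingale property gives
$$
\bar\xi_t:=\mathbb E[\xi_t\mid\mathcal F_t]=-\mathbb E\big[(y_{t+1}-y_t)\mathbf 1[t=b]\mid\mathcal F_t\big].
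$$
Hence $\mathbb E\sum_t|\bar\xi_t|\le\mathbb Ey_{b+1}+2=3$. The convex function $\psi(y)=y^2-((y-2)^+)^2$ equals $y^2$ on $[0,2]$ and is at most $4y$. Summing its Bregman divergences over $a\le t\le b$ gives $\mathbb E\sum_t\xi_t^2\le\mathbb E\psi(y_{b+1})-1\le3$.

So $\zeta=\bar\xi-\xi$ is admissible in the definition of $\Gamma$. Replacing $-\xi$ by $\zeta$ costs at most $3w$ in expectation. The epoch therefore contributes at most $p(\Gamma+8w)$ in conditional expectation, even if $c$ is chosen separately for each epoch. ∎

For parts (a) and (b), fix $\varepsilon\in(0,1]$ and put $L(u)=\|s\|_1+\varepsilon T$. Integrals are over $[-\pi,\pi]$ with respect to $d\theta/2\pi$.

*Proof of (a).* By Parseval's identity,
$$
\int(|\hat\omega|+\varepsilon)|\hat u|^2=\sum_tu_ts_{t+\ell}+\varepsilon\|u\|_2^2\le L(u).
$$
Therefore
$$
\sum_t\zeta_tg_t\le\int|\hat\zeta\hat\kappa\hat u|\le\frac{L(u)}2+\frac12\int\frac{|\hat\kappa|^2|\hat\zeta|^2}{|\hat\omega|+\varepsilon}.
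$$
Martingale differences are orthogonal, so $\mathbb E|\hat\zeta(\theta)|^2\le3$. Thus $\Gamma\lesssim\varepsilon T+I(\varepsilon)$. ∎

*Proof of (b).* We split $g$ by scale. Let $J=\lceil\log_2w\rceil$ and $\tau_j=b_{2^j}*b_{2^j}$. Put $\varphi_j=\tau_j-\tau_{j+1}$ for $0\le j<J$, and $\varphi_J=\tau_J$. Then $g=\sum_jg^j$, where $g^j=\varphi_j*g$. Since $g$ is $2$-Lipschitz and bounded by $w$, we have $\|g^j\|_\infty\le R_j:=8\cdot2^j$.

Let $\nu_j$ be the measure with density $|\hat\varphi_j\hat\kappa|/(|\hat\omega|+\varepsilon)$, and let $\gamma_j$ be its mass. From $|\hat\varphi_j(\theta)|\le2\min\{1,(\pi/(2^j\theta))^2\}$, we get $\sum_j2^j|\hat\varphi_j(\theta)|\lesssim\min\{w,1/|\theta|\}$. Hence
$$
\sum_jR_j\gamma_j\lesssim I(\varepsilon).\tag{3}
$$

Fix $j$ and work in $L^2(\nu_j)$. Put $\Psi_u=(|\hat\omega|+\varepsilon)\hat u$. Fourier inversion gives $g^j_t=\langle\Psi_u,e_t\rangle$, for functions $e_t$ of modulus one that do not depend on $u$. So $\sum_t\zeta_tg_t^j=\langle\Psi_u,\Xi\rangle$, where $\Xi=\sum_t\zeta_te_t$ satisfies $\mathbb E\|\Xi\|^2\le3\gamma_j$.

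Choose $\chi$ of modulus one with $\chi\hat\omega=|\hat\omega|$. Then $\Psi_u=\chi\hat s+\varepsilon\hat u$. Thus $\Psi_u$ lies in $L(u)$ times the convex hull of at most $6T$ functions $\pm\chi e^{-\mathrm it\theta}$ and $\pm e^{-\mathrm it\theta}$, each of norm $\sqrt{\gamma_j}$.

Fix $h>0$ and let $k=\lceil L(u)/h\rceil$. Write $\Psi_u/(kh)$ as a convex combination of these functions, and sample $k$ of them independently. This shows that $\Psi_u$ is within $h\sqrt{k\gamma_j}$ of $h$ times some sum of $k$ of them. Group the vectors $u$ by $k$ and by this sum, and fix one representative $u'$ in each group. There are at most $(6T)^k$ groups for each $k$. With $\delta=1/(4(J+1))$,
$$
\langle\Psi_u-\Psi_{u'},\Xi\rangle\le2h\sqrt{k\gamma_j}\,\|\Xi\|\le\delta hk+h\gamma_j\|\Xi\|^2/\delta.\tag{4}
$$

For the representatives, we use $e^{x-x^2/2}\le1+x+x^2/2$, which holds for all real $x$ (compare Delyon, 2009). Let $\Sigma=\frac12\sum_t(\zeta_t^2+\mathbb E[\zeta_t^2\mid\text{past}])$, so that $\mathbb E\Sigma\le3$. Conditioning round by round gives, for each $u'$ and each $\eta>0$,
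$$
\mathbb E\exp\big(\eta\langle\Psi_{u'},\Xi\rangle-\eta^2R_j^2\Sigma\big)\le1.
$$
Sum these inequalities with weights $(6T)^{-2k}$, whose total is at most $1$, and apply Jensen's inequality. With $\eta=2\ln(6T)/(\delta h)$, we obtain
$$
\mathbb E\max_{u'}\big[\langle\Psi_{u'},\Xi\rangle-\delta hk\big]\le3\eta R_j^2.\tag{5}
$$

Since $hk\le L(u)+h$, inequalities (4) and (5) yield
$$
\mathbb E\max_u\Big[\sum_t\zeta_tg_t^j-2\delta L(u)\Big]\le2\delta h+\frac{3h\gamma_j^2}\delta+\frac{6R_j^2\ln(6T)}{\delta h}.
$$
For $h=R_j\sqrt{\log T}/(\gamma_j+\delta)$, the right side is $O\big(R_j\sqrt{\log T}\,(1+\gamma_j/\delta)\big)$. Summing over $j$ and using (3) gives
$$
\Gamma\lesssim\varepsilon T+\sqrt{\log T}\,\big(w+I(\varepsilon)\log w\big).
$$
Minimizing over $\varepsilon$ completes the proof. ∎

*Proof of (c).* For the flat window, $g_t-g_{t-w}=ws_t-\sum_{i=0}^{w-1}s_{t-i}$. Hence
$$
\sum_t|g_t-g_{t-w}|\le2w\|s\|_1.\tag{6}
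$$

Bisect $\{0,\dots,w-1\}$ recursively, obtaining a tree of intervals of depth $J=\lceil\log_2w\rceil$. For a node $U$, let $h_U(k)$ be the average of $i\mapsto g_{kw+i}$ over $U$, minus its average over the parent of $U$. At the root, subtract nothing. Then $g_{kw+i}=\sum_{U\ni i}h_U(k)$.

We have $|h_U|\le6|U|$ and $\sum_U|U|^2\le3w^2$. By (6), the variations $D_U=\sum_k|h_U(k+1)-h_U(k)|$ satisfy
$$
\sum_U|U|D_U\le4(J+1)w\|s\|_1.
$$

At each node, run projected gradient ascent on $[-R,R]$, where $R=6|U|$. Use step size $\eta$ and gradients $\zeta_t$, in the rounds with $t\bmod w\in U$. One step, from $x$ to $x'$, satisfies
$$
\zeta_t(h-x)\le\frac{(h-x)^2-(h-x')^2}{2\eta}+\frac\eta2\zeta_t^2\qquad\text{for all }|h|\le R.
$$
As in Zinkevich (2003), the regret against the sequence $h_U(\lfloor t/w\rfloor)$ is therefore at most $2R(R+D_U)/\eta+\frac\eta2\sum\zeta_t^2$, with the sum over these rounds.

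Let $x_t$ be the sum of the iterates of the nodes that are active in round $t$. Adding over nodes gives, for every $u$,
$$
\sum_t\zeta_t(g_t-x_t)\le\frac{216w^2+48(J+1)w\|s\|_1}\eta+\frac{\eta(J+1)}2\sum_t\zeta_t^2 .
$$
The sequence $x_t$ is predictable and does not depend on $u$, so $\mathbb E\sum_t\zeta_tx_t=0$. Taking $\eta=96(J+1)w$ gives $\Gamma\lesssim w\log^2w$. ∎

## Appendix B: Proof of Lemma 3

We use the weak $(1,1)$ multiplier theorem on the torus (Hörmander, 1960; Asmar et al., 1994, for the transfer from $\mathbb R^2$). Let $a$ be smooth and homogeneous of degree zero on $\mathbb R^2\setminus\{0\}$, and set $a(0)=0$. The theorem states that the operator $\mathcal R$ which multiplies the $k$-th Fourier coefficient by $a(k)$ satisfies
$$
|\{x:|\mathcal Rf(x)|\ge y\}|\le C_a\|f\|_1/y\qquad\text{for all }y>0.
$$

Changing one sign changes $Z$ by at most $2$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le K^2$.

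For the mean, define $Z_0$ like $Z$, but over all smooth mean-zero $H$ whose partial derivatives of order exactly $d$ are bounded by $1$. The lower-order derivatives of such an $H$ have mean zero, so they are $O(1)$.

Fix a smooth function $\chi(x_2)$ that vanishes near $0$ and satisfies $\chi(x_2)+\chi(x_2+1/2)=1$. Up to a constant factor, $\chi H$ lies in $\mathcal H$, and so does the translate of $(1-\chi)H$ by $(0,1/2)$. Since $G$ is invariant under this translation, $\mathbb EZ_0\lesssim\mathbb EZ$. It remains to bound $\mathbb EZ_0$ from below.

Let $\xi=\sum_{x\in G}\sigma_x\delta_x$. By the Hahn–Banach and Riesz theorems, there are signed measures $\mu_0,\dots,\mu_d$ with $\sum_j\|\mu_j\|\le Z_0$ such that
$$
\sum_j\int\partial_1^{d-j}\partial_2^jH\,d\mu_j=\int\partial_1^{d-1}H\,d\xi
$$
for all smooth mean-zero $H$. Testing on characters gives, for $k\ne0$,
$$
\sum_jk_1^{d-j}k_2^j\,\hat\mu_j(k)=\frac{\mathrm i}{2\pi}\,k_1^{d-1}\hat\xi(k).
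$$

Let $\phi$ be the Fejér kernel with $\hat\phi(k)=(1-2|k_1|/K)^+(1-2|k_2|/K)^+$, so that $\|\phi\|_1=1$. Multiplying the last identity by $\hat\phi(k)k_1^d/|k|^{2d}$ gives
$$
\sum_j\mathcal R_j(\phi*\mu_j)=P*\xi,\qquad\text{where }\ \hat P(k)=\frac{\mathrm i\,\hat\phi(k)\,k_1^{2d-1}}{2\pi|k|^{2d}},\quad\hat P(0)=0.
$$
Here $\mathcal R_j$ has the degree-zero multiplier $k_1^{2d-j}k_2^j/|k|^{2d}$. The multiplier theorem now implies
$$
|\{z:|P*\xi(z)|\ge y\}|\lesssim Z_0/y.\tag{7}
$$

The function $P$ is real. Summing over the frequencies with $|k_2|\le k_1\le K/4$ shows that $\|P\|_2^2\gtrsim\log K$. Both coordinates of every frequency of $P^2$ are smaller than $K$ in absolute value. Hence, for every $z$,
$$
\sum_{x\in G}P(z-x)^2=K^2\|P\|_2^2 .
$$
So $P*\xi(z)=\sum_x\sigma_xP(z-x)$ is a Rademacher sum with this variance. By the Paley–Zygmund inequality, its absolute value is at least $y=K\|P\|_2/2$ with probability at least $3/16$. Taking expectations in (7) gives $\mathbb EZ_0\gtrsim y\gtrsim K\sqrt{\log K}$. ∎
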